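# HIGHER-ORDER VARIATIONS OF KNOTS AND A NECESSARY AND SUFFICIENT CONDITION FOR LOCAL BEST TCHEBYCHEFF APPROXIMATION BY SPLINES WITH FREE KNOTS

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the Tchebycheff approximation of a continuous function by continuous splines of degree $m$ with at most $k$ free knots, counted with multiplicity. We give an alternation condition which is necessary and sufficient for a spline to be a local best approximation. The spline may have multiple knots, fewer than $k$ knots, and knots at extreme points of the error. The condition involves only the positions and signs of the extreme points and the positions, multiplicities and signs of the knots. For approximation on an interval, it is also the strongest necessary condition for a global best approximation that can be expressed in these data. For $m\ge2$ we show by an example that the necessary conditions of all finite orders along polynomial arcs may hold at a spline which is not locally best.

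## 1. Introduction

For polynomials, and for splines with fixed knots, a best Tchebycheff approximation is recognized by counting alternations of the error. For a nonlinear family the usual substitute is the local Kolmogoroff condition, which is only necessary. Furukawa and Yoshinaga [5] developed necessary conditions of every order along arcs $x_0+\lambda x_1+\dots+\lambda^nx_n$ and deduced a second-order Kolmogoroff condition. One would like to take account of all higher-order effects and so reach a condition which is also sufficient. In this paper we do so for splines with free knots.

Let $m\ge1$, and let $s$ be a continuous piecewise polynomial of degree at most $m$ on $[a,b]$. At a knot $\xi\in(a,b)$, the right piece minus the left piece has the form

$$c(t-\xi)^{m+1-\mu}+\text{higher powers of }(t-\xi),\qquad c\neq0,\quad 1\le\mu\le m .$$

We call $\mu$ the *multiplicity* and $\sigma=\operatorname{sgn}c$ the *sign* of the knot. Let $\nu(s)$ be the sum of the multiplicities, and let $S_{m,k}$ be the set of all such $s$ with $\nu(s)\le k$. Given a nonempty compact set $T\subset[a,b]$ and $f\in C(T)$, our problem is

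$$\text{minimize }\ \|f-s\|_T=\max_{t\in T}|f(t)-s(t)|\quad\text{subject to }\ s\in S_{m,k}. \tag{1.1}$$

A *local best approximation* is a local solution of (1.1) with respect to the norm of $C[a,b]$.

The problem goes back to Schumaker [10] and Braess [3]; see also [4, 9]. These works give necessary alternation conditions and sufficient ones, with a gap between them. Mulansky [7] sharpened the necessary condition by means of the tangent cone, and Kawasaki [6] studied second-order conditions for one free knot. The characterization of best approximations was posed as a research problem in [8]. Sukhorukova and Ugon [12] characterized first-order stationarity for a different class, in which only continuity is imposed and multiplicities are not counted. To our knowledge, no necessary and sufficient alternation condition for local optimality in (1.1) has been given for general $m$ and $k$.

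We prove that, when the error is not zero, $s$ is a local best approximation if and only if

$$N\ \ge\ m+2+M+k-\nu(s).$$

Here $N$ is the greatest number of alternating extreme points of the error, and $M$ is a matching number, defined in Section 2, which counts the usable degrees of freedom of the knots. We do not characterize global best approximations.

There are two difficulties. Splitting a knot of multiplicity $\mu$ produces a difference with $2\mu$ knots, and we must show that at most $\mu+2$ of them are usable, however different the scales of the perturbation are. This is done in Section 4, after some preliminaries in Section 3. Conversely, a knot lying at an extreme point may permit an improvement of arbitrarily high order. In Section 5 we construct it by a finite succession of variations. Section 6 contains the main theorem, and Section 7 compares it with conditions of finite order.

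## 2. Windows, Slots and Matchings

In this section we define the quantities which enter the condition. Fix $s\in S_{m,k}$ with $e=f-s\ne0$ on $T$, and let $E=\{t\in T: |e(t)|=\|e\|_T\}$ be the set of extreme points.

**DEFINITION 2.1.** A *frame* is a sequence of disjoint compact intervals $I_j=[\alpha_j,\beta_j]\subset R$, $j=1,\dots,N$, numbered from left to right and carrying alternating signs $\theta_j$, such that every $t\in E$ lies in some $I_j$ with $\theta_j=\operatorname{sgn}e(t)$. The intervals may be points. The *windows* of the frame and their signs are

$$W_j=(\beta_j,\alpha_{j+m+1}),\qquad \varepsilon_j=\theta_{j+m+1},\qquad 1\le j\le N-m-1 .$$

The set $E$ splits into finitely many maximal groups of consecutive points of equal sign. Their convex hulls form the *canonical frame*. For this frame $N$ is the greatest number of alternating extreme points.

**DEFINITION 2.2.** A knot $\xi$ of $s$ with multiplicity $\mu$ and sign $\sigma$ has $\mu+2$ *slots* $(\xi,i)$, $0\le i\le\mu+1$, with signs $(-1)^i\sigma$. We call $(\xi,0)$ the *left slot* and $(\xi,\mu+1)$ the *right slot*. The slots of $s$ are ordered lexicographically. A slot at $\xi$ *fits* $W_j$ if its sign is $\varepsilon_j$ and one of the following holds:

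(i) $\xi\in W_j$;

(ii) it is the left slot and $\xi=\alpha_{j+m+1}$;

(iii) it is the right slot and $\xi=\beta_j$.

**DEFINITION 2.3.** A *matching* is a strictly increasing assignment of fitting slots to some of the windows, which does not use both the left and the right slot of any simple knot. We denote by $M$ the greatest number of windows in a matching for the canonical frame.

Roughly speaking, an improving perturbation needs a knot of sign $\varepsilon_j$ in each $W_j$. The left and right slots stand for simple knots which leave $\xi$ to the left and to the right. A simple knot can go only one way.

## 3. Divided Differences and B-splines

We collect here some facts on sign changes. Square brackets denote divided differences. For $y_0\le\dots\le y_{m+1}$ with $y_0<y_{m+1}$, the B-spline with these knots is

$$B(t)=[y_0,\dots,y_{m+1}](\cdot-t)_+^m=(-1)^{m+1}[y_0,\dots,y_{m+1}](t-\cdot)_+^m. \tag{3.1}$$

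The following properties are classical; see [2] and [11, Chapter 4].

(B1) $B$ is positive on $(y_0,y_{m+1})$, vanishes outside $[y_0,y_{m+1}]$, and is at most $1/(y_{m+1}-y_0)$. It is jointly continuous in $t$ and the knots wherever $t$ does not coincide with $m+1$ knots.

(B2) A linear combination of consecutive B-splines of a knot sequence has no more sign changes than its sequence of coefficients.

(B3) For consecutive B-splines $B_1,\dots,B_r$ and points $t_1<\dots<t_r$, we have $\det(B_l(t_h))>0$ if each $t_l$ is interior to the support of $B_l$.

A *grid* is a finite subset of $R$, and a *stencil* is a set of $m+2$ consecutive grid points. Stencils are ordered from left to right. A sequence *alternates* if its terms are nonzero and have alternating signs. The next two lemmas are familiar forms of Rolle's theorem.

**LEMMA 3.1.** *Let $\theta_jg(\alpha_j)>0$ and $\theta_jg(\beta_j)>0$ for all $j$. In every grid containing the points $\alpha_j,\beta_j$ there are strictly increasing stencils $\Gamma^j\subset\operatorname{cl}W_j$ with $\varepsilon_j[\Gamma^j]g>0$, $1\le j\le N-m-1$.*

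PROOF. We show by induction on $l$ that there are strictly increasing sets of $l+1$ consecutive grid points, one in each $[\beta_j,\alpha_{j+l}]$, on which the divided difference has the sign $\theta_{j+l}$. This is clear for $l=1$. Move the $j$-th set to the $(j+1)$-st, one grid point at a time. At some step the divided difference changes in the direction $\theta_{j+l+1}$. The union of the two sets at this step is the $j$-th set for $l+1$. □

**LEMMA 3.2.** *Let $g=\sum c_i(t-x_i)_+^m$ with distinct $x_i$. Suppose that its divided differences on $r$ increasing stencils alternate. Then there are $r$ increasing knots $x_i$, interior to the convex hulls of the respective stencils, whose coefficients have the respective signs.*

PROOF. Insert one point into the grid. The divided difference on the $j$-th old stencil is a convex combination of those on the $j$-th and $(j+1)$-st new stencils, and only stencils inside the old convex hull have positive weight. Replace each given stencil by one of these with the same sign. The order remains strict because the signs alternate. Repeat until each convex hull contains at most one knot, and apply (B1). □

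## 4. Higher-order Variations of a Multiple Knot

In this section we bound the number of alternations which a small perturbation of a multiple knot can produce. We place the knot at $0$ and take its sign to be $+1$.

Let $2\le\mu\le m$ and $d=m+1-\mu$. Let $S(t)=ct^d+\cdots$ be a polynomial of degree at most $m$ with lowest coefficient $c>0$. Put $u=S$ for $t\geq0$ and $u=0$ for $t<0$. We consider sequences

$$u_n=\sum_{i=1}^qc_{n,i}(t-x_{n,i})_+^m,\qquad S_n=\sum_{i=1}^qc_{n,i}(t-x_{n,i})^m,$$

where $x_{n,1}<\dots<x_{n,q}$ tend to $0$ and $S_n\to S$. No bound on the $c_{n,i}$ is assumed. We pass to subsequences freely, so that the signs and indices which occur do not depend on $n$.

Let $\rho_n>0$, and let $J_n=[-\eta_n,\eta_n]$, $\eta_n\to0$, contain the $x_{n,i}$ in its interior. By a *pair* $(g^-,g^+)$ we mean two sequences of piecewise smooth functions on $J_n$, with break points among $0$ and the $x_{n,i}$, such that $g^-$ vanishes near $-\eta_n$, $g^+$ vanishes near $\eta_n$, and $g^--g^+$ is smooth with each derivative (including that of order zero) uniformly $O(\rho_n)$.

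**DEFINITION 4.1.** A pair has a *chain* of length $l$ if, for all large $n$, there are points $z_1<\dots<z_l$ in $J_n$, different from $0$ and the $x_{n,i}$, and an index $h$ such that

$$g^-(z_1),\dots,g^-(z_h),\ g^+(z_{h+1}),\dots,g^+(z_l)$$

alternates and $|g^-(z_h)|/\rho_n\to\infty$. The *sign* of the chain is the sign of its first term.

We call a term *large* if its modulus divided by $\rho_n$ tends to infinity. In a large term, $g^-$ and $g^+$ may be interchanged. Multiplication by a fixed smooth function which is positive at $0$ preserves chains.

**LEMMA 4.1.** *Let a pair have a chain of length $l$.*

*(i) If $g^\pm$ are continuous, the pair of derivatives has a chain of length $l+1$ with the same sign.*

*(ii) If $g^\pm$ are continuous except at $0$, the pair of derivatives has either a chain of length $l$, or a chain of length $l-1\geq 1$ with the same sign.*

*(iii) If $g^\pm$ are step functions, they have $l+1$ alternating jumps, the first of which has the sign of the chain.*

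PROOF. Put $z_0=-\eta_n$ and $z_{l+1}=\eta_n$. Take the increment of $g^-$ over $[z_{j-1},z_j]$ for $j\le h$, and that of $g^+$ for $j>h$. These $l+1$ increments alternate, the first has the sign of the chain, and the two adjacent to $z_h$ are large. This gives (iii), and the mean value inequality gives (i).

For (ii), discard the interval containing $0$. If it is neither the first nor the last, discard also one of its neighbors, chosen so that a large increment remains. Apply the mean value inequality on the remaining intervals. □

In what follows, $w_n$ is either $u_n$ or $u_n-u$, and $P_n$ is the polynomial with which it agrees to the right of $J_n$. Thus $P_n=S_n$ or $P_n=S_n-S$. If $P_n=O(\rho_n)$, then $(w_n^{(i)},(w_n-P_n)^{(i)})$ is a pair, which we call the *$i$-th pair* of $w_n$.

**LEMMA 4.2.** *Suppose that $P_n/\rho_n\to P=At^p+\cdots$, with lowest coefficient $A\ne0$, and that $w_n\in C^p$. Let $\chi^-$ and $\chi^+$ be $1$ or $0$ according as the respective inequalities*

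$$Aw_n(0)<0,\qquad (-1)^pA\,(w_n(0)-P_n(0))>0$$

*hold or not. If $\eta_n\to0$ slowly enough, the $(p+1)$-st pair has a chain of length $1$ with sign $\operatorname{sgn}A$, and a chain of length $1+\chi^-+\chi^+$.*

PROOF. By symmetry let $A>0$. Choose $\eta_n$ so that $\|P_n/\rho_n-P\|=o(\eta_n^m)$ in a fixed norm on polynomials. Then $P_n(\pm\eta_n)\sim A\rho_n(\pm\eta_n)^p$. Let $(g^-,g^+)$ be the $(p+1)$-st pair.

The function $w_n$ vanishes near $-\eta_n$, and $w_n(\eta_n)\sim A\rho_n\eta_n^p$. After $p+1$ applications of the mean value inequality we obtain a point $z_2$ with $g^-(z_2)\ge\text{const}\cdot\rho_n/\eta_n$. This value is large and positive.

If $\chi^-=1$, start instead from the two points $0<\eta_n$, where $w_n$ is negative and positive. At each differentiation we find a negative value to the left of the first point and a positive value between the two points. The latter is at least the preceding positive value divided by $2\eta_n$. We obtain $z_2$ as before, together with $z_1<\min(0,z_2)$ such that $g^-(z_1)<0$.

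If $\chi^+=1$, apply the same argument to $(-1)^{p+1}(w_n-P_n)(-t)$. It gives $z_2'$ and $z_3>\max(0,z_2')$ such that $g^+(z_2')$ is large and positive and $g^+(z_3)<0$.

It remains to combine the two when $\chi^-=\chi^+=1$. If $z_2$ or $z_2'$ lies in $(z_1,z_3)$, it forms a chain with $z_1$ and $z_3$. Otherwise $z_2'<z_1<z_2$ is a chain. □

**LEMMA 4.3.** *Let $w_n=u_n-u$, $P_n=O(\rho_n)$ and $1\le i\le d$. If the $i$-th pair has a chain of length $l$, then*

$$q\ge l+m-i-1 .$$

*In the case of equality, $c_{n,1}$ has the sign of the chain.*

PROOF. Near $0$ define the differential operators

$$L_dg=\frac{g^{(d)}}{S^{(d)}},\qquad L_{j+1}g=\frac{(L_jg)'}{(L_jt^{j+1})'}\quad(d\le j<m).$$

By induction, for $r>j$ the function $L_jt^r$ is a positive multiple of $t^{r-j}(1+O(t))$. Hence all denominators are positive near $0$. We have $L_dS=1$ and $L_jS=0$ for $j>d$. The operator $L_m$ maps the basis $1,\dots,t^{d-1},S,t^{d+1},\dots,t^m$ to constants. Consequently $L_mu_n$ is a step function, whose jumps are at the $x_{n,i}$ and have the signs of the $c_{n,i}$. For $j<m$, $L_ju_n$ is continuous.

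By Lemma 4.1 (i), the pair

$$(L_dw_n,\ L_d(w_n-P_n))=(L_du_n-1_{\{t>0\}},\ L_d(u_n-S_n)+1_{\{t<0\}})$$

has a chain of length $l+d-i$. For $j>d$, $(L_ju_n,L_j(u_n-S_n))$ is a pair, because $L_jS_n=L_jP_n$. Lemma 4.1 (ii) gives a chain of length at least $l+d-i-1$ for $j=d+1$. Part (i) then gives one of length at least $l+m-i-2$ for $j=m$, and part (iii) gives the inequality. If equality holds, the second alternative of (ii) occurred, so the sign was preserved throughout. □

Now take a grid consisting of $0$ and $m+1$ points on each side of it. Let $\Gamma_0<\dots<\Gamma_{m+1}$ be its stencils, so that $\Gamma_0$ ends at $0$ and $\Gamma_{m+1}$ begins at $0$. Put $v_j=[\Gamma_j](u_n-u)$. For large $n$,

$$\operatorname{sgn}v_0=\operatorname{sgn}u_n(0),\qquad \operatorname{sgn}v_{m+1}=(-1)^{m+1}\operatorname{sgn}(u_n(0)-S_n(0)). \tag{4.1}$$

**PROPOSITION 4.1.** *There is a subsequence, and there are such grids arbitrarily close to $0$, for which the following hold for large $n$.*

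*(i) $q-\mu$ is at least the number of true inequalities among $v_0<0$ and $(-1)^{\mu+1}v_{m+1}<0$.*

*(ii) Every alternating subsequence of $v_0,\dots,v_{m+1}$ has at most $q+2$ terms.*

*(iii) If $q=\mu$, every alternating subsequence with $\mu+2$ terms begins with a positive term.*

PROOF. (i) Apply Lemma 4.2 with $w_n=u_n$, $\rho_n=1$, $P=S$ and $p=d$. Then apply Lemma 4.1 (i) up to the $m$-th pair, and Lemma 4.1 (iii). We get $q\ge\mu+\chi^-+\chi^+$, which is the assertion by (4.1). Using the chain of length $1$, we also get

$$c_{n,1}>0\quad\text{if } q=\mu. \tag{4.2}$$

(ii) Let $w_n=u_n-u$ and $\rho_n=\|P_n\|+|w_n(0)|$. If $\rho_n=0$, all $v_j$ vanish. Otherwise we may assume $P_n/\rho_n\to P$ and $w_n(0)/\rho_n\to\omega$, where $(P,\omega)\ne(0,0)$.

*Case 1: $\omega$ is outside the closed interval with end points $0$ and $P(0)$.* The mean slopes of $w_n$ on $[-\eta_n,0]$ and $[0,\eta_n]$ are large and of opposite signs. Hence the first pair has a chain of length $2$. Lemma 4.3 gives $q\ge m$, and (ii) is trivial.

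*Case 2: $\omega$ lies in that interval.* Then $P=At^p+\cdots\neq0$. Put $\lambda=m+1-p$, and define $\chi^\pm$ as in Lemma 4.2. We have

$$\lambda+\chi^-+\chi^+\le q+2. \tag{4.3}$$

For $p<d$ this follows from Lemmas 4.2 and 4.3, and for $p\ge d$ from $\lambda\le\mu\le q$. We show that the left side bounds the length of an alternating subsequence.

Let $p=0$, so that $\lambda=m+1$. If all $m+2$ terms alternate, then $w_n(0)$ and $w_n(0)-P_n(0)$ have the same sign by (4.1). Hence $\chi^-+\chi^+=1$, as required.

Let $p\ge1$, so that $\omega=0$. Then $v_j/\rho_n\to[\Gamma_j]\hat P$, where $\hat P=P\cdot1_{\{t>0\}}$. For $1\le j\le m$ this limit is a rational function of the grid points which is not identically zero. Indeed, otherwise fix all points of $\Gamma_j$ but the leftmost, with $P\ne0$ at the positive ones. The polynomial of degree at most $m$ interpolating $\hat P$ at the fixed points would vanish at every position of the leftmost point, which is impossible. We choose the grid so that these $m$ limits are nonzero.

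As $h\downarrow0$, $\hat P$ is the limit of a fixed linear combination of $[0,h,\dots,jh](t-\cdot)_+^m$, $0\le j<\lambda$. For small $h$, the $\lambda$ truncated powers in this combination have coefficients with the signs of

$$A,\ -A,\ \dots,\ (-1)^{\lambda-1}A. \tag{4.4}$$

By Lemma 3.2, the signs of any alternating subsequence of $v_1,\dots,v_m$ form a subsequence of the signs of (4.4). By (4.1), $v_0$ is opposite in sign to the first term of (4.4) exactly when $\chi^-=1$, and $v_{m+1}$ is opposite to the last term exactly when $\chi^+=1$. This proves (ii).

(iii) Suppose that such a subsequence begins with a negative term. By (i) it contains neither $v_0$ nor $v_{m+1}$. Hence $q+2=\mu+2\le m$. We are therefore in Case 2, and $p\geq1$ by (4.3). From (4.3) and (4.4) we get $\lambda=\mu+2$ and $A<0$. The chain of length $1$ in Lemma 4.2 now gives equality in Lemma 4.3. Thus $c_{n,1}<0$, contrary to (4.2). □

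**REMARK 4.1.** The fact that a jump in a single derivative costs at most two in a Rolle count is borrowed from the theory of Birkhoff interpolation [1]. The operators $L_j$ reduce a general multiple knot to this situation. The number $\mu+2$, with a sign restriction, is known from the tangent cones of exponential sums and $\gamma$-polynomials [4] and of splines [7]. Proposition 4.1 also controls $v_0$ and $v_{m+1}$, which may vanish in the tangent cone and still decide optimality.

## 5. Construction of Better Approximations

We now show that a large enough matching produces better approximations. Call a matching *sufficient* if it leaves at most $k-\nu(s)$ windows unmatched. Call a matched window *left-critical* or *right-critical* if case (ii) or (iii) of Definition 2.2, respectively, applies to it.

**PROPOSITION 5.1.** *If some frame has a sufficient matching, then $s$ is not a local best approximation.*

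PROOF. We use induction on the number of critical windows. We shall construct $\tilde s\in S_{m,k}$ arbitrarily near $s$ such that either $\|f-\tilde s\|_T<\|e\|_T$, or the norms are equal and $\tilde s$ has a frame and a sufficient matching with fewer critical windows. By appending intervals to the right of $b$, we may assume $N\ge m+1$.

*Step 1: Preparation of the matching.* Every window strictly between two windows matched to the same knot $\xi$ contains $\xi$. We may therefore keep the first window matched to $\xi$, and replace the others by equally many immediately following windows, with the immediately following slots. So we assume that the windows matched to each knot are consecutive, and call them the *run* of that knot.

Let $j$ be the first right-critical index, or $N$ if there is none. Let $i$ be the last left-critical index before $j$, or $-m$ if there is none. No index strictly between them is critical. Also $j\ge i+m+1$; when both are critical, this follows from $\alpha_{i+m+1}\le\beta_j$.

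Suppose that $i$ is critical, with a knot $\xi$ of multiplicity $\mu$. If its run has fewer than $\mu+1$ windows, extend it by assigning the slots $0,\dots,\mu$ to $W_i,\dots,W_{i+\mu}$. The added windows contain $\xi=\alpha_{i+m+1}$. If some of them do not exist, create them by appending just enough intervals to the right of $b$, and keep $j=N$. If $j$ is critical and $i$ is not, perform the mirror operation on the run ending at $j$.

The matching remains sufficient and acquires no new critical window. If there is any critical window, one of $W_i,W_j$ is now critical and belongs to a run of length at least $\mu+1$. Every run lies inside or outside the index range $[i,j]$.

*Step 2: A spline with the required signs.* For a matched window $W_l$ let $y_l$ be its knot. For the unmatched windows choose distinct points $y_l\in W_l$, different from $a$, $b$ and the knots of $s$, so that the whole sequence is nondecreasing. This is possible because, if $l'<l<l''$ are the nearest matched indices, then $y_{l'}<y_{l''}$ and $(y_{l'},y_{l''})$ meets $W_l$, and the end points of the windows increase with $l$.

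Add points $y_{-m}<\dots<y_0$ to the left, and $y_{N-m}<\dots<y_N$ to the right, of $[a,b]$ and of the frame. For $l\in\Lambda=\{i+m+1,\dots,j\}$ we have

$$y_{l-m-1}\le\alpha_l\le\beta_l\le y_l. \tag{5.1}$$

The first inequality is strict unless $l-m-1=i$ is critical, and the last is strict unless $l=j$ is critical.

If $y_i=y_j$, then $\Lambda=\{j\}$. We call this the *degenerate case*, and put $\gamma_j=\theta_j$.

Otherwise let $B_l$, $l\in\Lambda$, be the B-spline with knots $y_{l-m-1},\dots,y_l$. For $l,l+1\in\Lambda$ choose $z_l\in(\beta_l,\alpha_{l+1})$ so that $z_l\in(y_{l-m},y_l)$ if this interval is nonempty, and $z_l=y_l$ if it is empty. This is possible by (5.1). Put $z_{i+m}=y_i$ and $z_j=y_j$. We claim that there is $g=\sum_{l\in\Lambda}\gamma_lB_l$ with

$$\theta_l\gamma_l>0,\qquad \theta_lg>0\ \text{ on }(z_{l-1},z_l)\qquad(l\in\Lambda). \tag{5.2}$$

If none of the intervals $(y_{l-m},y_l)$ is empty, take for $g(t)$, with a suitable sign, the collocation determinant of the $B_l$ at $t,z_{i+m+1},\dots,z_{j-1}$. Each of these $z_l$ is interior to the supports of both $B_l$ and $B_{l+1}$, so (B3) gives both parts of (5.2). If $y_{l-m}=y_l$, the B-splines up to $B_l$ and those from $B_{l+1}$ on are supported on opposite sides of $z_l$. We then apply the construction to each group separately.

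*Step 3: Motion of the knots.* Consider each knot $\xi$ whose run lies in $[i,j]$ and has length $\mu+\kappa$ with $\kappa\in\{1,2\}$. Such a run uses the slots $1,\dots,\mu$ and exactly $\kappa$ of the two outer slots. Replace the point $y_l$ belonging to the left slot, if that slot is used, by a variable in $[\xi-r,\xi]$. Likewise replace the point belonging to the right slot by a variable in $[\xi,\xi+r]$.

These variables form a vector $x$ in a box $K$, which is a single point if there are no variables. We take $r>0$ small. In particular, the intervals $[\xi-r,\xi+r]$ are disjoint, lie in $(a,b)$, and contain no knot of $s$, no original $y_l$ and no point $\alpha_l,\beta_l$ other than $\xi$. Let $g_x$ be the spline with the moved knots and the same coefficients $\gamma_l$.

To a rational function $U$ vanishing at infinity, with real poles of order at most $m$, associate the spline

$$t\mapsto\sum_{\zeta<t}\operatorname{Res}_{z=\zeta}\,U(z)(t-z)^m .$$

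A pole of order $\mu$ corresponds to a knot of multiplicity $\mu$, and its leading coefficient has the sign $(-1)^{\mu-1}\sigma$. Let $U$ correspond to $s$, up to a polynomial. By (3.1), when all variables differ from their original values, $g_x$ corresponds to

$$G_x(z)=(-1)^{m+1}\sum_{l\in\Lambda}\frac{\gamma_l}{(z-y_{l-m-1})\cdots(z-y_l)} .$$

This formula defines $G_x$ for every $x\in K$. Suppose that a point occurs exactly as $y_h=\dots=y_{h+p-1}$, where $h\in[i,j]$ is a window index. Each term of $G_x$ containing all these $p$ factors has there a leading coefficient of sign

$$(-1)^{m+1}\theta_l(-1)^{l-h-p+1}=(-1)^{p-1}\varepsilon_h. \tag{5.3}$$

There is at least one such term, and the sign does not depend on $l$. Hence the pole has exact order $p$, with leading coefficient of this sign.

For a knot $\xi$ as above, let $\pi_x$ be the monic polynomial of degree $\kappa$ whose zeros are its variables, and put $F_x=\pi_xG_x/U$. This function is holomorphic near $\xi$, and $F_x(\xi)$ and $F_x'(\xi)$ are continuous in $x$. If $W_h$ is the first window of the run, (5.3) shows that for small $r$

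$$\operatorname{sgn}F_x(\xi)=(-1)^\kappa\sigma\varepsilon_h\qquad(x\in K).$$

Thus $F_x(\xi)<0$ if the left slot is the only outer slot used, and $F_x(\xi)>0$ in the other two cases.

For $\tau>0$ define a map on $K$ by replacing the variables at each $\xi$ by the zeros of

$$\begin{cases}(z-\xi)-\tau F_x(\xi)&(\kappa=1),\\ (z-\xi)^2-\tau F_x'(\xi)(z-\xi)-\tau F_x(\xi)&(\kappa=2).\end{cases} \tag{5.4}$$

These zeros are real, lie strictly on the prescribed sides of $\xi$, depend continuously on $x$, and tend uniformly to $\xi$ as $\tau\to0$. For small $\tau$, Brouwer's theorem gives a fixed point $x$. Put

$$\tilde s=s+\tau g_x\quad\text{on }[a,b].$$

By (5.4), $\pi_x+\tau F_x$ vanishes to order $\kappa$ at $\xi$, while $\pi_x(\xi)\ne0$. Therefore

$$U+\tau G_x=U\,\frac{\pi_x+\tau F_x}{\pi_x}$$

has a pole of order at most $\mu-\kappa$ at $\xi$. It has $\kappa$ simple poles at the variables, which do not cancel, by (5.3).

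For small $\tau$, the other knots of $s$ keep their multiplicities and signs. The only further knots of $\tilde s$ are the points $y_l\in(a,b)$ of unmatched windows with $l\in[i,j]$, and these are simple knots by (5.3). Since the matching is sufficient, $\tilde s\in S_{m,k}$.

Moreover $\tilde s\to s$ uniformly as $\tau\to0$. In the nondegenerate case, $g_x$ is bounded by (B1). In the degenerate case, its support has length at least $2(\tau F_x(\xi))^{1/2}$, so $\tau g_x=O(\tau^{1/2})$.

*Step 4: The new error.* For $l,l+1\in\Lambda$ fix points $z_l^-<z_l<z_l^+$ in $(\beta_l,\alpha_{l+1})$ which are not knots of $g$. For small $r$, $g_x$ has the same signs as $g$ at these points. They account for all the sign changes permitted by (B2). Hence $\theta_lg_x\ge0$ on a neighborhood of $I_l$, independent of $\tau$, for every $l\in\Lambda$. In the degenerate case this is clear. Near the other intervals of the frame, $g_x$ vanishes.

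Thus $eg_x\ge0$ on a fixed neighborhood of $E$ in $T$. For small $\tau$ it follows that $|f-\tilde s|\le\|e\|_T$ on $T$, with equality only at points of $E$ where $g_x=0$.

If there is no critical window, then $\Lambda=\{1,\dots,N\}$, and no knot of $g$ of multiplicity $m+1$ lies in an interval $I_l$. By (5.2) and (B1), $\theta_lg_x>0$ on every $I_l$ when $r$ is small. The error then decreases strictly.

*Step 5: The new matching.* Suppose that the norm of the error has not decreased. By Step 4 our frame is also a frame for $\tilde s$.

Keep the runs of the knots which did not move. Match each new knot $y_l$ arising from an unmatched window to that window. At a knot $\xi$ which moved, match the first two windows of its run to the new left knot, if there is one, and the last two to the new right knot, if there is one. These simple knots lie inside the windows in question, and a simple knot supplies two consecutive slots in either order of signs.

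The remaining $\mu-\kappa$ windows of the run contain $\xi$. Match as many consecutive ones to $\xi$ as its new multiplicity.

The sum of $\nu$ and the number of unmatched windows has not increased, so the new matching is sufficient. No window of a moved knot is now critical. By Step 1 the number of critical windows has decreased. This completes the proof. □

## 6. Necessary and Sufficient Optimality Conditions

In this section $N,\alpha_j,\beta_j,\theta_j$ refer to the canonical frame.

**THEOREM 6.1.** *Let $m\ge1$, $k\ge0$, $f\in C(T)$ and $s\in S_{m,k}$, with $\|f-s\|_T>0$. Then the following are equivalent.*

*(a) $s$ is a local best approximation to $f$ from $S_{m,k}$.*

*(b) Some neighborhood of $s$ contains no $\tilde s\in S_{m,k}$ with $\theta_j(\tilde s-s)>0$ at $\alpha_j$ and $\beta_j$ for all $j$.*

*(c) $N\ge m+2+M+k-\nu(s)$.*

PROOF. Condition (c) says that the canonical frame has no sufficient matching. Hence (a) implies (c) by Proposition 5.1. Clearly (b) implies (a). It remains to construct a sufficient matching when (b) fails.

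Let $s_n\to s$ be a sequence in $S_{m,k}$ with the signs in (b). Replace lower truncated powers by divided differences of $(t-\cdot)_+^m$, and move the knots slightly. In this way we may assume that $s_n$ has only simple knots, none of which is a knot of $s$. We may also assume that their number is constant and that each of them converges.

Let $Z$ consist of the limits and of the knots of $s$. For $\zeta\in Z$, let $q_\zeta$ be the number of knots tending to $\zeta$, and let $\mu_\zeta\geq0$ be the multiplicity of $\zeta$ in $s$. Let $u_n$ and $u$ be the corresponding parts of the truncated power representations of $s_n$ and $s$. If $\zeta$ is a knot of $s$, the polynomial pieces on both sides converge, so $S_n\to S$ in the notation of Section 4.

Choose a grid containing $Z$ and all $\alpha_j,\beta_j$, with $m+1$ points close to each $\zeta\in Z$ on either side. At multiple knots choose these points, and a subsequence, by Proposition 4.1. Fix a large $n$. Each stencil contains at most one point of $Z$. The divided difference of $s_n-s$ is zero on a stencil containing none, and equals that of the corresponding $u_n-u$ on any other stencil.

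Lemma 3.1 therefore assigns to every window a stencil containing a point of $Z$, in increasing order. The windows assigned to $\zeta$ are consecutive. Let $r$ be their number, and write $q=q_\zeta$, $\mu=\mu_\zeta$. We show that all but at most $q-\mu$ of them can be matched to slots at $\zeta$. This suffices, since

$$\sum_{\zeta\in Z}(q_\zeta-\mu_\zeta)\le k-\nu(s).$$

*Case 1: $\mu=0$.* Lemma 3.2 gives $r\le q$.

*Case 2: $\mu=1$.* The spline $u_n-u$ has $q+1$ simple knots. Its coefficient at $\zeta$ has the sign $-\sigma$. Since $S_n\to S$, at least one other coefficient has the sign $\sigma$. Lemma 3.2 assigns to the $r$ windows increasing knots of $u_n-u$ which lie in them and have their signs.

A window which receives $\zeta$ is fitted by the slot $(\zeta,1)$. A window which receives a knot of sign $\sigma$ to the left or right of $\zeta$ is fitted by the left or right slot, respectively. If $r=q+1$, we match the window receiving $\zeta$ and one of its neighbors. If $r=q$, either $\zeta$ or a knot of sign $\sigma$ is used, so we match one window. If $r<q$, nothing is required.

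*Case 3: $\mu\ge2$.* By symmetry let $\sigma=+1$. Denote the stencils containing $\zeta$ by $\Gamma_0,\dots,\Gamma_{m+1}$. A window with one of the stencils $\Gamma_1,\dots,\Gamma_m$ contains $\zeta$. A window with the stencil $\Gamma_0$ is fitted by the left slot if its sign is $+1$. One with the stencil $\Gamma_{m+1}$ is fitted by the right slot if its sign is $(-1)^{\mu+1}$.

Discard any window with the stencil $\Gamma_0$ or $\Gamma_{m+1}$ which has the other sign. By Proposition 4.1 (i), at most $q-\mu$ windows are discarded. There are three possibilities.

If at most $\mu+1$ windows remain, match them to consecutive slots, beginning with slot $0$ or $1$ according to the first sign. If the last has the stencil $\Gamma_{m+1}$, give it the right slot instead.

If the remaining windows include $\mu+2$ consecutive ones beginning with the sign $+1$, match these to all the slots. By Proposition 4.1 (ii), the number left unmatched is $r-\mu-2\le q-\mu$.

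Otherwise exactly $\mu+2$ windows remain, with first sign $-1$ and last sign $(-1)^\mu$. Since signs alternate, none was discarded. Proposition 4.1 (iii) gives $q>\mu$. We discard the first window and use the first possibility.

This completes the proof. □

**REMARK 6.1.** Splines with simple knots are dense in $S_{m,k}$. Hence the theorem also holds for $S_{m,k}\cap C^p[a,b]$, $0\le p\le m-1$. There are at most $3k$ slots. Once the frame is known, $M$ can be computed in $O(N(k+1))$ steps by the usual recursion for a longest common subsequence, taking at each simple knot the better of its two admissible pairs of slots.

The next result shows that no stronger necessary condition for global optimality can be formulated in terms of $s$ and the signed extreme points.

**COROLLARY 6.1.** *Let $T=[a,b]$ and $s\in S_{m,k}$. Let $E_+,E_-\subset T$ be disjoint compact sets, not both empty. Then (c) holds for these data if and only if $s$ is a global best approximation to some $f\in C(T)$ whose error has exactly $E_+$ and $E_-$ as its sets of positive and negative extreme points.*

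PROOF. If such an $f$ exists, (c) follows from the theorem. Conversely, assume (c), and take any continuous $e$ with these extreme sets. Scale it so that the ball of radius $2\|e\|_T$ about $s$ lies in the neighborhood of (b). Any better approximation to $s+e$ would lie in that ball and violate (b). □

When all $k$ knots are present, the condition takes the classical form of an alternant on a subinterval. Let $t_1<\dots<t_R$ be extreme points with alternating signs. We call this alternant *closed* if

$$\begin{aligned}\operatorname{sgn}e(t_1)&=(-1)^{m+\mu+1}\sigma&&\text{whenever }t_1\text{ is a knot with multiplicity }\mu\text{ and sign }\sigma,\\ \operatorname{sgn}e(t_R)&=-\sigma&&\text{whenever }t_R\text{ is a knot with sign }\sigma.\end{aligned}$$

Its *weight* $w$ is computed as follows. Start with $w=m+1$, and pass through the knots in $(t_1,t_R)$ from left to right. At each knot add $\mu+2$ if $\mu\ge2$ and $\sigma=(-1)^w\operatorname{sgn}e(t_1)$ for the current $w$. Otherwise add $\mu+1$.

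**COROLLARY 6.2.** *Let $\nu(s)=k$ and $\|f-s\|_T>0$. Then $s$ is a local best approximation if and only if there is a closed alternant with $R>w$. If all knots are simple, this inequality reads*

$$R\ge m+2+2\cdot\#\{\text{knots in }(t_1,t_R)\}.$$

PROOF. Here (c) says that not all windows can be matched. Consider increasing sequences of slots at knots in $(t_1,t_R)$ which alternate, begin with the sign $(-1)^{m+1}\operatorname{sgn}e(t_1)$, and obey the rule for simple knots. Choosing slots as early as possible shows that their greatest length is $w-m-1$.

Given a closed alternant with $R>w$, let $t_1\in I_i$. The $R-m-1$ windows beginning with $W_i$ lie in $(t_1,t_R)$. Since the alternant is closed, no slot at $t_1$ or $t_R$ fits any of them. So they cannot all be matched.

Conversely, let $W_i,\dots,W_j$ be a shortest range of consecutive windows which cannot all be matched. Take an alternant with one point in each of $I_i,\dots,I_{j+m+1}$, with $t_1=\beta_i$ and $t_R=\alpha_{j+m+1}$. If a slot at $t_1$ fitted $W_i$, we could add it to a matching of $W_{i+1},\dots,W_j$. The same applies at $t_R$. Hence the alternant is closed.

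Suppose that $R\le w$. Then there is an increasing assignment $C$ of slots in $(t_1,t_R)$ to $W_i,\dots,W_j$ which has the right signs and obeys the rule for simple knots. Let $A$ match all these windows but the last, and let $B$ match all but the first. Put $A(j)=+\infty$ and $B(i)=-\infty$.

Pointwise minima and maxima preserve strict monotonicity and signs. They also preserve the rule for simple knots. Indeed, if a minimum used both outer slots of such a knot, the assignment supplying the right slot would also use the left one; the case of a maximum is symmetric.

Among slots of the correct sign, fitting a window means satisfying a lower and an upper bound. The assignment $\min(A,C)$ satisfies all upper bounds and the lower bound at $i$. Hence $\max(B,\min(A,C))$ matches the whole range, a contradiction. □

**REMARK 6.2.** If we omit the requirement that the alternant be closed and always add $\mu+1$, we obtain the classical necessary condition of [3]. For $m=1$, Corollary 6.2 reduces to the stationarity condition of [12], including the restriction on its "unstable" knots.

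## 7. Comparison with Conditions of Finite Order

In this section we show that for $m\ge2$ Theorem 6.1 cannot be replaced by tests of finite order along arcs. At a local minimum $x_0$ of a function $\Phi$, the lower Dini derivatives of [5] satisfy

$$\liminf_{\lambda\downarrow0}\lambda^{-n}\Big[\Phi\Big(\sum_{i=0}^n\lambda^ix_i\Big)-\Phi(x_0)\Big]\ge0\quad\text{for all }x_1,\dots,x_n. \tag{7.1}$$

Let $m\ge2$, $k\ge1$, $T=[a,b]=[0,m+2k+1]$, $\xi_i=m+2i$ and $s=\sum_{i=1}^k(t-\xi_i)_+^m$. Let $f=s+e$, where $e$ is continuous, $\|e\|_T=1$, the extreme points are $1,2,\dots,m+2k$, and $e(j)=(-1)^{j-m}$. Put

$$\phi(x)=p+\sum_{i=1}^kc_i(t-\xi_i+h_i)_+^m,\qquad \Phi(x)=\|f-\phi(x)\|_T .$$

Here $x$ consists of the $c_i$, the $h_i$ and the coefficients of a polynomial $p$ of degree at most $m$, and carries the maximum norm. Let $x_0$ be the parameter with $p=0$, $c_i=1$ and $h_i=0$.

**PROPOSITION 7.1.** *The point $x_0$ is not a local minimum of $\Phi$. Nevertheless:*

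*(i) Condition (7.1) holds for every $n<m^k$.*

*(ii) If $1-e(\xi_1-h)\le\exp(-1/h)$ for small $h>0$, then (7.1) holds for every $n$.*

PROOF. Match $W_{2i-1}$ to $(\xi_i,0)$ and $W_{2i}$ to $(\xi_i,1)$. All $2k-1$ windows are matched, so there are better approximations converging to $s$. Eventually they have a knot near each $\xi_i$, and hence exactly one simple knot there. Their polynomial pieces converge, so their parameters tend to $x_0$.

(i) Let $x$ be near $x_0$ with $\Delta=1-\Phi(x)>0$, and put $\delta=\phi(x)-s$. Then $e(j)\delta(j)\ge\Delta$ at all extreme points. Let $B_j$ be the B-spline with knots $j,\dots,j+m+1$. Taking divided differences, we get

$$(-1)^{j+1}\sum_i\big(c_iB_j(\xi_i-h_i)-B_j(\xi_i)\big)\ge\Delta/C\qquad(1\le j\le2k-1), \tag{7.2}$$

where $C$ denotes positive constants independent of $x$. For $j=1$ this gives $h_1>0$ and $\Delta\le Ch_1^m$.

Suppose that $i<k$, $h_i>0$, and $|c_l-1|+|h_l|\le Ch_i^m$ for $l<i$. The $B_j$ have Lipschitz derivatives, so (7.2) for $j=2i$ and $j=2i+1$ yields

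$$\begin{aligned}(c_i-1)B_{2i}(\xi_i)-c_ih_iB_{2i}'(\xi_i)&\le Ch_i^2,\\ (c_i-1)B_{2i+1}(\xi_i)-c_ih_iB_{2i+1}'(\xi_i)&\ge-Ch_i^2-C(h_{i+1})_+^m .\end{aligned}$$

On $[\xi_i,\xi_i+1)$ we have

$$\frac{B_{2i+1}(t)}{B_{2i}(t)}=\Big(\frac{\xi_i+2-t}{\xi_i+1-t}\Big)^m-(m+1),$$

which is positive and has a positive derivative at $\xi_i$. Eliminating $c_i-1$, we obtain $h_i\le C(h_{i+1})_+^m$. Thus $h_{i+1}>0$, and the two inequalities also give $|c_i-1|\le Ch_{i+1}^m$. By induction,

$$\Delta\le Ch_k^{m^k}\le C\|x-x_0\|^{m^k},$$

which proves (i).

(ii) On $[0,\xi_1-h_1]$ the function $\delta$ is a polynomial of degree at most $m$. It alternates at $1,\dots,m+1$ and is negative at $m+1$. Hence $\delta(\xi_1-h_1)<0$, and

$$\Delta<1-e(\xi_1-h_1)\le\exp(-1/\|x-x_0\|).$$

This proves (ii). □
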